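\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esup}{ess\,sup}

\begin{document}
\title[The maximum principle with memory]{On the best constant in the maximum principle for a fractional diffusive equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a bilinearly controlled fractional heat equation of order $0<s<1$, on a bounded domain of $\R^N$ and a fixed time interval, with a Volterra kernel $0\le\kappa(t,\tau,x)\le K$. We determine the order of growth, as $K\to\infty$, of the best constant in the $L^\infty$ estimate of the state. Without further assumptions its logarithm has order $\sqrt K$. For kernels of positive type, where the $L^2$ estimate is independent of $K$, the constant has exact order $K^{1/4}$, $K^{1/4}(\log K)^{-1/2}$ or $K^{N/(8s)}$ according as $N>2s$, $N=2s$ or $N<2s$. For kernels of positive type that are also stationary in time, and for those that are also independent of $x$, the exact order is $\log K$. With both properties the constant stays bounded.
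\end{abstract}
\maketitle

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^N$, $N\ge1$, a nonempty open set $\omega\subset\Omega$, and numbers $T>0$ and $0<s<1$. For bounded data $y_0$ and $f$, we study the state equation
\begin{equation}\label{e}
\begin{cases}
y_t+(-\Delta)^sy+\displaystyle\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega+f&\text{in }Q:=\Omega\times(0,T),\\
y=0&\text{in }(\R^N\setminus\Omega)\times(0,T),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
where the control ranges over
\[
U:=\{v\in L^\infty(\omega\times(0,T)):m\le v\le M\},\qquad m<M.
\]
Given a class of kernels, our problem is to find the least constant $\cC(K)$ such that
\begin{equation}\label{mp}
\|y\|_{L^\infty(Q)}\le\cC(K)\big(\|y_0\|_{L^\infty(\Omega)}+\|f\|_{L^\infty(Q)}\big)
\end{equation}
for all data, all $v\in U$, and all kernels of the class with $0\le\kappa\le K$.

Bilinear optimal control of \eqref{e} with $\kappa=0$ was studied by Kenne, Mophou and Warma \cite{KMW}. Gasimov and Mahmudov \cite{GM} added a bounded kernel $\kappa\ge0$. Their maximum principle \cite[Subsection 3.2]{GM} states \eqref{mp} with the constant $e^{\|v\|_\infty T}$, although their argument leads to $e^{(\|v\|_\infty+K+1)T}$. This estimate enters their analysis of the control-to-state map and of uniqueness. Kernel-independent Hilbert space estimates are classical for kernels of positive type \cite{NS,Pr}. Well-posedness in Banach spaces is treated in \cite{Gr,Pr}, and the smoothing properties of the heat flow with a fixed smooth kernel in \cite{WZZ,SV}. A maximum principle for memory acting on the time derivative is proved in \cite{VZ}. We know of no earlier determination of the order of $\cC(K)$.

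\medskip
\textbf{Assumptions:} Kernels are real, bounded, and extended symmetrically in $(t,\tau)$. Each result will specify which of the following conditions it uses.
\begin{itemize}
\item[(P)] \emph{Positive type}: for a.e.\ $x$, $\iint\kappa(t,\tau,x)\phi(t)\phi(\tau)\,dt\,d\tau\ge0$ for all real $\phi\in L^2(0,T)$.
\item[(S)] \emph{Stationarity}: $\kappa=k(t-\tau,x)$ with $k$ defined on $\R\times\Omega$. In this case (P) and the bounds on $\kappa$ are required on every bounded time interval.
\item[(H)] \emph{Homogeneity}: $\kappa$ does not depend on $x$.
\end{itemize}
We prove that, as $K\to\infty$ with all other parameters fixed,
\[
\begin{array}{l|l}
\text{conditions besides }0\le\kappa\le K&\text{best constant}\\\hline
\text{none}&\log\cC(K)\asymp\sqrt K\\
\text{(P)}&\cC(K)\asymp\Lambda(K)\\
\text{(P), (S)}&\cC(K)\asymp\log K\\
\text{(P), (H)}&\cC(K)\asymp\log K\\
\text{(P), (S), (H)}&\cC(K)\asymp1
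\end{array}
\]
where
\[
\Lambda(K):=\begin{cases}K^{1/4}&\text{if }N>2s,\\ K^{1/4}(\log K)^{-1/2}&\text{if }N=2s,\\ K^{N/(8s)}&\text{if }N<2s.\end{cases}
\]
Thus a memory that never produces energy can still produce arbitrarily high peaks. In the three middle rows, one kernel and one initial datum give the lower bound for all admissible controls at once, so the bound also applies to optimal states.

Section~2 collects the tools, and Section~3 has five parts.
\begin{itemize}
\item \textbf{Subsection 3.1} treats arbitrary nonnegative kernels.
\item \textbf{Subsections 3.2} and \textbf{3.3} establish the power law and its sharpness, in every $L^p$ with $2\le p\le\infty$.
\item \textbf{Subsection 3.4} gives the upper bounds under (P) together with (S) or (H). In these classes the effect of the source and of the control is bounded independently of $K$.
\item \textbf{Subsection 3.5} shows that the logarithm is attained in both classes.
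\end{itemize}

\section{Preliminaries}
\subsection{Mathematical background}

Throughout, $K\ge2$, $d:=N/(2s)>1/2$ and $\nu:=\max\{|m|,|M|\}$. Positive constants $c,C$ may depend on $N,s,\Omega,\omega,T,m,M$ and on fixed auxiliary functions, but not on $K$, $\kappa$ or $v$. Functions on $\Omega$ are extended by zero. We write $\cK y$ for the integral in \eqref{e} and set
\[
\|F\|_*:=\esup_{x\in\Omega}\|F(\cdot,x)\|_{L^2(0,T)}.
\]

Let $\V:=\{u\in H^s(\R^N):u=0\text{ a.e.\ outside }\Omega\}$, with scalar product
\[
\cM(u,\psi):=\frac{C_{N,s}}2\iint\frac{(u(x)-u(x'))(\psi(x)-\psi(x'))}{|x-x'|^{N+2s}}\,dx\,dx'.
\]
Let $A$ be the associated self-adjoint operator in $L^2(\Omega)$, which has compact resolvent, and put $P_t:=e^{-tA}$. The heat kernel of $(-\Delta)^s$ on $\R^N$ is $p_t(x)=t^{-d}p_1(t^{-1/(2s)}x)$, where $p_1$ is a smooth, radially decreasing probability density. It is classical (see \cite{BG,Ou}) that
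\begin{equation}\label{hk}
0\le P_t\phi\le p_t*\phi\quad(\phi\ge0),\qquad p_t(x)\le C\min\{t^{-d},t|x|^{-N-2s}\}.
\end{equation}
Every $\eta\in C_c^\infty(\Omega)$ belongs to $D(A)$, so
\begin{equation}\label{sm}
\|P_t\eta-\eta\|_\infty\le t\|(-\Delta)^s\eta\|_\infty.
\end{equation}
Applying this to a rescaled cutoff function gives $c_*=c_*(N,s)>0$ such that
\begin{equation}\label{ball}
P_t\chi_{B(x_0,\ell)}\ge\tfrac12\ \text{ on }B(x_0,\ell/2)\qquad\text{if }B(x_0,\ell)\subset\Omega,\ t\le c_*\ell^{2s}.
\end{equation}

Picard iteration in Duhamel's formula gives a unique weak solution of \eqref{e} in
\[
W(0,T;\V):=L^2(0,T;\V)\cap H^1(0,T;\V^*)\subset C([0,T];L^2(\Omega)),
\]
and this solution is bounded when the data are. We also use the equation
\begin{equation}\label{lin}
y_t+Ay+\cK y=F,\qquad y(0)=y_0.
\end{equation}
Under (P) we have $\int_0^ty\,\cK y\,d\tau\ge0$ for a.e.\ $x$, so solutions of \eqref{lin} satisfy
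\begin{equation}\label{en}
\|y(t)\|_2^2\le\|y_0\|_2^2+\|F\|_{L^2(0,T;\V^*)}^2.
\end{equation}
Under (P) and (S), the Laplace transform $\hat k$ in time satisfies, for $\re z>0$,
\begin{equation}\label{pr}
\re\hat k(z,x)=\re z\int_0^\infty\!\!\int_0^\infty k(t-\tau,x)e^{-zt-\bar z\tau}\,dt\,d\tau\ge0.
\end{equation}

The next lemma turns local $L^2$ bounds into pointwise bounds. Let $\chi_i$, $i\in\mathbb Z^N$, be the characteristic function of $i+[0,1)^N$. Fix an integer $n_0\ge d+1$ and put
\[
\Gamma:=\int_0^\infty e^{-t}p_t\,dt,\qquad\vartheta:=\frac s{N+2s},\qquad\varpi(x):=(1+|x|)^{-N-s}.
\]

\begin{lemma}\label{chain}
Let $S$ be a linear operator on $L^2(\R^N;\mathbb C)$ with $|S\phi|\le\Gamma*|\phi|$, and let $a_i:=\|\chi_iS\|_{2\to2}$. For $n\ge1$ and a.e.\ $x$,
\[
|S^{n_0+n}\phi(x)|\le C(N,s,n)\sum_{i_0,\dots,i_n}\varpi(x-i_0)\Big(\prod_{l=0}^{n-1}a_{i_l}^\vartheta\,\varpi(i_l-i_{l+1})\Big)\|\chi_{i_n}\phi\|_2.
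\]
\end{lemma}

\begin{proof}
We have $\int\Gamma=1$ and, by \eqref{hk}, $\Gamma(x)\le C|x|^{-N-2s}$. Hence
\[
\|\chi_iS\chi_j\|_{2\to2}\le\min\{a_i,C(1+|i-j|)^{-N-2s}\}\le Ca_i^\vartheta\varpi(i-j).
\]
Moreover $\Gamma^{*n_0}=\frac1{(n_0-1)!}\int_0^\infty t^{n_0-1}e^{-t}p_t\,dt\le C\varpi$, so
$|S^{n_0}u(x)|\le C\sum_i\varpi(x-i)\|\chi_iu\|_2$. Take $u=S^n\phi$ and insert $\sum_j\chi_j=1$ after each factor $S$.
\end{proof}

\begin{remark}\label{dom}\upshape
If $V\in L^\infty(\Omega;\mathbb C)$ and $\re V\ge0$, Trotter's formula gives $|e^{-t(A+V)}\phi|\le p_t*|\phi|$. So for $\mu>0$ the operator $\mu(\mu+V+A)^{-1}\chi_\Omega$ satisfies the hypothesis of Lemma~\ref{chain} after the dilation $x\mapsto\mu^{1/(2s)}x$.
\end{remark}

The following consequence is of a known type, cf.\ \cite{DR}.

\begin{lemma}\label{sec}
For $\re\zeta>0$ we have $\|(\zeta+A)^{-1}\|_{\infty\to\infty}\le C(N,s)/|\zeta|$.
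\end{lemma}

\begin{proof}
Let $\mu=\delta|\zeta|$ and $S=\mu(\mu+\zeta+A)^{-1}$. Then $\|S\|_{2\to2}\le\delta$ and $\|S\|_{\infty\to\infty}\le1$. By Lemma~\ref{chain}, $\|S^{n_0+1}\|_{\infty\to\infty}\le C\delta^\vartheta\le1/2$ for a small $\delta=\delta(N,s)$. Now use $(\zeta+A)^{-1}=\mu^{-1}\sum_{n\ge1}S^n$.
\end{proof}

Since $\|P_t\|_{\infty\to\infty}\le C|\Omega|t^{-d}$, this norm decays exponentially, and $A^{-1}$ is bounded on $L^\infty(\Omega)$. Lemma~\ref{sec} and Neumann series therefore give $a_0>0$ and $\alpha_0<\pi/2$ with the following property. The region $\{|\lambda|>a_0,\ |\arg\lambda|<\alpha_0\}$ contains the spectrum of $A$, and on its positively oriented boundary $\gamma$,
\begin{equation}\label{con}
\|(\lambda-A)^{-1}\|_{\infty\to\infty}\le C/|\lambda|,\qquad\re\lambda\ge c|\lambda|.
\end{equation}

\section{Main results}
\subsection{Nonnegative kernels}

\begin{theorem}\label{exp}
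For the class of all kernels with $0\le\kappa\le K$, and for large $K$,
\[
ce^{T\sqrt K/5}\le\cC(K)\le Ce^{2T\sqrt K}.
\]
\end{theorem}

\begin{proof}
Let $\rho=4\nu+2\sqrt K$ and $Z=\sup_te^{-\rho t}\|y(t)\|_\infty$. Duhamel's formula gives
\[
Z\le\|y_0\|_\infty+T\|f\|_\infty+(\nu/\rho+K/\rho^2)Z,
\]
and $\nu/\rho+K/\rho^2\le1/2$. This proves the upper bound.

For the lower bound take $\kappa=\beta^2(1-\cos\beta(t-\tau))$ with $2\beta^2=K$, $v\equiv m$ and $f=0$. Let $y_0\ge0$ be a first eigenfunction of $A-m\chi_\omega$, with eigenvalue $\lambda$. It is bounded by \eqref{hk}. Then $y=Y(\beta t)y_0$, where $Y$ has Laplace transform
\[
\frac{z(z^2+1)}{(z+\lambda/\beta)z(z^2+1)+1}.
\]
As $\beta\to\infty$, the poles tend to the four simple roots $\pm e^{\pm i\pi/3}$ of $z^4+z^2+1$, and the residues have nonzero limits. Thus $Y(t)=\re(c_\beta e^{z_\beta t})+O(1)$ with $|c_\beta|\ge c$ and $z_\beta\to e^{i\pi/3}$. It follows that $\max_{[0,\beta T]}|Y|\ge ce^{\beta T/3}$.
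\end{proof}

This solution also changes sign. Hence both the positivity lemma and the kernel-independent estimate of \cite[Subsection 3.2]{GM} fail as stated, although the state is indeed bounded.

\subsection{Kernels of positive type}

Define
\[
\theta(r):=\frac1T\int_0^T\Big(1+\frac\rho r\Big)^{-d}d\rho=\frac rT\int_0^{T/r}(1+u)^{-d}\,du.
\]
Then $0<\theta\le1$, the quotient $\theta(r)/r$ is decreasing, and $\theta(K^{-1/2})^{-1/2}\asymp\Lambda(K)$. The energy stored in the memory at the point $x$ is
\[
E(t,x):=\int_0^t\!\!\int_0^t\kappa(\sigma,\tau,x)y(\sigma,x)y(\tau,x)\,d\sigma\,d\tau.
\]
It satisfies $E_t=2y\,\cK y$, and $E\ge0$ under (P).

\begin{lemma}\label{we}
Assume \textup{(P)} and $|\kappa|\le K$. Let $y$ solve \eqref{e} with $v\in U$ and bounded data, and put $D=\|y_0\|_\infty+\|f\|_*$. Then $|\cK y|^2\le KE$ a.e., and
\[
\|y\|_*\le CD,\qquad p_r*(y^2+E)(t)\le\frac{CD^2}{\theta(r)}\quad(r>0,\ 0\le t\le T).
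\]
\end{lemma}

\begin{proof}
For fixed $x$, apply the Cauchy--Schwarz inequality for the form in (P) to $y\chi_{(0,t)}$ and $h^{-1}\chi_{(t,t+h)}$. This gives
\[
\Big|\frac1h\int_t^{t+h}\cK y\,d\sigma+O(h)\Big|^2\le KE(t).
\]
The first claim follows by Lebesgue differentiation.

Now fix $x_0\in\R^N$ and consider the smooth probability density
\[
\psi:=\frac1T\int_0^\infty e^{-\rho/T}p_{r+\rho}(\cdot-x_0)\,d\rho.
\]
Radial monotonicity gives $p_{r+\rho}\ge(1+\rho/r)^{-d}p_r$. Therefore
\begin{equation}\label{psi}
(-\Delta)^s\psi=\frac{p_r(\cdot-x_0)-\psi}T,\qquad\psi\ge e^{-1}\theta(r)p_r(\cdot-x_0).
\end{equation}
Integrate the identity
\[
2(a-b)(a\psi_1-b\psi_2)=(a-b)^2(\psi_1+\psi_2)+(a^2-b^2)(\psi_1-\psi_2)
\]
against the kernel of $\cM$ over $|x-x'|>\eps$, and let $\eps\to0$. Since $\psi$ has bounded derivatives, we obtain $2\cM(y,\psi y)\ge\int y^2(-\Delta)^s\psi$. Testing \eqref{e} with $2\psi y$ now shows that $Z(t):=\int\psi(y^2+E)\,dx$ satisfies
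\[
Z'+\frac1T(p_r*y^2)(t,x_0)\le\Big(\frac1T+2\nu+1\Big)Z+\int\psi f^2\,dx.
\]
By Gronwall's lemma, $Z\le CD^2$ and $p_r*\int_0^Ty^2\,dt\le CD^2$. Use \eqref{psi} in the first bound and let $r\to0$ in the second.
\end{proof}

\begin{theorem}\label{pow}
Assume \textup{(P)} and $|\kappa|\le K$. For $v\in U$ and $2\le p\le\infty$, the solution of \eqref{e} satisfies
\[
\sup_{0\le t\le T}\|y(t)\|_p\le C\Lambda(K)^{1-2/p}\big(\|y_0\|_\infty+\|f\|_\infty\big).
\]
\end{theorem}

\begin{proof}
Normalize $\|y_0\|_\infty+\|f\|_\infty=1$ and let $h=K^{-1/2}$. For $t>h$, Duhamel's formula, Lemma~\ref{we} and Jensen's inequality give
\begin{align*}
|y(t)|&\le p_h*|y(t-h)|+\int_0^hp_r*\big(\sqrt{KE}+\nu|y|+|f|\big)(t-r)\,dr\\
&\le C\theta(h)^{-1/2}+C\sqrt K\int_0^h\theta(r)^{-1/2}\,dr\le C\theta(h)^{-1/2}.
\end{align*}
The last step uses $\theta(r)\ge(r/h)\theta(h)$ for $r\le h$. For $t\le h$, start Duhamel's formula at time $0$ instead. This proves the case $p=\infty$. The case $p=2$ is Lemma~\ref{we} with $r=1$, because $\Omega$ is bounded. H\"older's inequality gives the rest.
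\end{proof}

\subsection{Sharpness of the power law}

We let many small balls collect energy slowly and release it just before time $T$. Their spacing is modeled on the critical scaling of Cioranescu and Murat for perforated domains \cite{CM}.

\begin{theorem}\label{powl}
Fix $y_0\in C_c^\infty(\Omega)$ with $y_0\ge0$, $y_0\not\equiv0$, and let $f=0$. For every large $K$ there are a kernel with \textup{(P)} and $0\le\kappa\le K$, and a set $H'\subset\Omega$, such that
\[
|H'|\ge c\Lambda(K)^{-2},\qquad y(T)\le-c\Lambda(K)\ \text{ a.e.\ on }H'\text{ for every }v\in U.
\]
In particular $\|y(T)\|_p\ge c\Lambda(K)^{1-2/p}$ for $2\le p\le\infty$. Here $c$ also depends on $y_0$.
\end{theorem}

\begin{proof}
Let $\cS(t,\tau)$ be the propagator of the equation without memory. By the comparison principle,
\[
e^{-\nu T}P_{t-\tau}\le\cS(t,\tau)\le e^{\nu T}P_{t-\tau}.
\]
We may assume $y_0(0)>0$. By \eqref{sm}, there are $c_0,\rho_0>0$, independent of $v$, such that $y^0(t):=\cS(t,0)y_0\ge0$ satisfies $\int_0^{T/2}y^0\,dt\ge2c_0$ on $B(0,2\rho_0)\subset\Omega$.

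\textbf{Step 1: The balls.} Put
\[
r=K^{-1/2},\qquad\ell=r^{1/(2s)},\qquad\theta=\theta(r),\qquad a=\ell\theta^{-1/N}.
\]
Since $\theta\to0$ and $\theta\ge c\max\{r,r^d\}$, we have $2\ell\le a\le C$ for large $K$. Let $H$ be the union of the balls $B(x_i,\ell)$ with $x_i\in a\mathbb Z^N\cap B(0,\rho_0)$, and let $H'$ be the union of the balls $B(x_i,\ell/2)$. There are at least $ca^{-N}$ centers, so $|H'|\ge c\theta$.

We estimate $p_\rho*\chi_H(x)$. At most $C$ centers lie within distance $2\sqrt Na$ of $x$. Each of these contributes at most $\min\{1,C\ell^N\rho^{-d}\}\le C(1+\rho/r)^{-d}$. By radial monotonicity, any other ball contributes at most
\[
C(\ell/a)^N\int_{x_i+[-a/2,a/2]^N}p_\rho\big((x-x')/2\big)\,dx',
\]
and these terms sum to at most $C\theta$. Consequently
\begin{equation}\label{pot}
\int_0^T\|P_\rho\chi_H\|_\infty\,d\rho\le C\theta.
\end{equation}

\textbf{Step 2: Storage.} Let $0<\eps\le c_*$ be a small constant. Put $T_1=T-\eps r$, $b_1=(\eps/\theta)^{1/2}$ and
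\[
\kappa(t,\tau,x):=b(t)b(\tau)\chi_H(x),\qquad b:=b_1\chi_{(0,T_1)}+\sqrt K\chi_{(T_1,T)}.
\]
This kernel satisfies (P). For large $K$ we have $T_1\ge T/2$ and $b_1^2\le C\sqrt K\le K$, so $0\le\kappa\le K$. On $(0,T_1)\times\Omega$, Duhamel's formula and \eqref{pot} give $\|y-y^0\|_\infty\le C\eps\|y\|_\infty$. For small $\eps$ it follows that $\|y-y^0\|_\infty\le C\eps$ there. Hence $Y:=\int_0^{T_1}y\,dt$ satisfies $c_0\le Y\le C$ on $H$.

\textbf{Step 3: Release.} For $T_1\le t\le T$,
\[
y(t)=\cS(t,T_1)y(T_1)-b_1\sqrt K\int_{T_1}^t\cS(t,\sigma)(\chi_HY)\,d\sigma-K\int_{T_1}^t\cS(t,\sigma)\Big(\chi_H\int_{T_1}^\sigma y\,d\tau\Big)d\sigma.
\]
Let $Z$ be the supremum of $\|y(t)\|_\infty$ on this interval. Since $\sqrt K(T-T_1)=\eps$, we get $Z\le C+C\eps b_1+C\eps^2Z$, so $Z\le C(1+\eps b_1)$ for small $\eps$. By \eqref{ball}, at $t=T$ the second term, including its sign, is at most $-c\eps b_1$ on $H'$. Thus
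\[
y(T)\le C-(c-C\eps^2)\eps^{3/2}\theta^{-1/2}\quad\text{on }H',
\]
with $c,C$ independent of $\eps$. Fix $\eps$ small and take $K$ large.
\end{proof}

\subsection{Stationary and homogeneous kernels}

Let $G(v)$ denote the state corresponding to the control $v$.

\begin{theorem}\label{log}
Assume $|\kappa|\le K$, \textup{(P)}, and one of \textup{(S)}, \textup{(H)}. For bounded data and $v,v_1,v_2\in U$,
\begin{align}
\|G(v)\|_{L^\infty(Q)}&\le C\big(\log K\,\|y_0\|_\infty+\|f\|_*\big),\label{l1}\\
\|G(v_1)-G(v_2)\|_{L^\infty(Q)}&\le C\big(\|y_0\|_\infty+\|f\|_*\big)\|v_1-v_2\|_\infty.\label{l2}
\end{align}
If both \textup{(S)} and \textup{(H)} hold, the factor $\log K$ can be omitted.
\end{theorem}

Step 2 below is the familiar mechanism for logarithmic losses in the functional calculus of analytic semigroups \cite{Vi,Sc}. It is not available when $\kappa$ depends on $x$. In that case we combine Lemma~\ref{chain} with a smoothing estimate in the sense of Kato \cite{Ka}.

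\begin{proof}
\textbf{Step 1: Reduction.} It suffices to prove, for \eqref{lin} with bounded $F$, that
\begin{equation}\label{l3}
\|y\|_{L^\infty(Q)}\le C\big(\log K\,\|y_0\|_\infty+\|F\|_*\big),
\end{equation}
without the logarithm if both conditions hold. Indeed, \eqref{l1} follows by taking $F=vy\chi_\omega+f$ and using Lemma~\ref{we}. The difference $G(v_1)-G(v_2)$ solves \eqref{e} with control $v_1$, zero initial datum and source $(v_1-v_2)G(v_2)\chi_\omega$. So \eqref{l2} follows from \eqref{l1} and Lemma~\ref{we}.

\textbf{Step 2: The case (H).} For $\re\lambda>0$ and a.e.\ $x$, let $Y(t,x;\lambda)$ solve the scalar problem
\[
Y_t+\lambda Y+\cK Y=F(t,x),\qquad Y(0)=y_0(x).
\]
By (P), $|Y|\le|y_0(x)|$ when $F=0$, and $|Y|^2\le\|F\|_*^2/(2\re\lambda)$ when $y_0=0$. Linearity and Duhamel's formula give
\[
|Y-e^{-\lambda t}y_0|\le\min\Big\{2,\frac{KT}{\re\lambda}\Big\}\|y_0\|_\infty+\frac{\|F\|_*}{\sqrt{2\re\lambda}}.
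\]
The function $Y$ is holomorphic in $\lambda$. Pairing with each eigenfunction of $A$ and applying Cauchy's formula, we find
\[
y(t)=P_ty_0+\frac1{2\pi i}\int_\gamma(\lambda-A)^{-1}\big[Y(t,\cdot\,;\lambda)-e^{-\lambda t}y_0\big]\,d\lambda.
\]
Now \eqref{con} gives \eqref{l3}.

\textbf{Step 3: A resolvent estimate in the case (S).} Let $\tilde k=e^{-|t|}k$, which is again of positive type, and let $\tilde F=e^{-t}F\chi_{(0,T)}$. For $\mu\ge1$ consider, on $(0,\infty)$,
\begin{equation}\label{zmu}
u_t+Au+\mu u+\int_0^t\tilde k(t-\tau,x)u(\tau)\,d\tau=\tilde F,\qquad u(0)=y_0.
\end{equation}
For $\mu=1$ the solution equals $e^{-t}y$ on $(0,T)$. By the energy estimate, $u\in L^2(0,\infty;\V)$. Extend $u$ by zero to $t<0$. Its Fourier transform in time is $R_\mu(\xi)(y_0+\mathcal F\tilde F(\xi))$, where
\[
R_\mu(\xi):=\big(\mu+i\xi+\hat k(1+i\xi,\cdot)+A\big)^{-1}.
\]
We claim that there is an integer $n=n(N,s)\ge1$ such that, for $q\in\{2,\infty\}$ and every function $\Phi(\xi,x)$,
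\begin{equation}\label{key}
\esup_x\int_\R\big|R_\mu(\xi)^{n+1}\Phi(\xi,\cdot)\big|(x)\,d\xi\le C\mu^{-n-1/q}\esup_x\|\Phi(\cdot,x)\|_{L^q(\R)}.
\end{equation}

Let $S(\xi)$ be the operator $\mu R_\mu(\mu\xi)$, dilated as in Remark~\ref{dom}. By \eqref{pr}, it satisfies the hypothesis of Lemma~\ref{chain}, and
\begin{equation}\label{s1}
\|S(\xi)\phi\|_2^2+\cM\big(S(\xi)\phi,\overline{S(\xi)\phi}\big)\le\|\phi\|_2^2.
\end{equation}
When $\tilde F=0$, the energy estimate for \eqref{zmu} gives $2\mu\int_0^\infty\|u\|_2^2\,dt\le\|y_0\|_2^2$. Since $S^*\phi=\overline{S\bar\phi}$, Plancherel's theorem yields
\begin{equation}\label{s2}
\int_\R\|S(\xi)^*\phi\|_2^2\,d\xi\le\pi\|\phi\|_2^2.
\end{equation}

Divide the cube $i+[0,1)^N$ into $l^N$ equal subcubes, and let $e_1,\dots,e_{l^N}$ be their characteristic functions, normalized in $L^2$. Write the variance of a function $g$ on each subcube as a double integral. This shows that $\chi_ig$ lies within $L^2$ distance $C_0l^{-s}\cM(g,\bar g)^{1/2}$ of the span of the $e_j$. By \eqref{s1},
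\[
a_i(\xi):=\|\chi_iS(\xi)\|_{2\to2}\le C_0l^{-s}+\Big(\sum_j\|S(\xi)^*e_j\|_2^2\Big)^{1/2}.
\]
For $0<\delta<1$ take $l=\lceil(2C_0/\delta)^{1/s}\rceil$. Then \eqref{s2} and Chebyshev's inequality give
\[
|\{\xi:a_i(\xi)>\delta\}|\le C\delta^{-2-N/s}.
\]
Choose an integer $n_1$ with $n_1\vartheta>2+N/s$. As $a_i\le1$, we get $\sup_i\int a_i^{n_1\vartheta}d\xi\le C$. By H\"older's inequality, the products of $n_1$ factors $a_{i_l}^\vartheta$ are uniformly bounded in $L^1(\R)$. They are at most $1$, so they are also uniformly bounded in $L^2(\R)$. Apply Lemma~\ref{chain} with $n_1$ factors and integrate in $\xi$. Since $\varpi$ is summable, we obtain, with $n=n_0+n_1-1$,
\[
\esup_x\int_\R|S(\xi)^{n+1}\Phi(\xi,\cdot)|(x)\,d\xi\le C\esup_x\|\Phi(\cdot,x)\|_{L^q(\R)}.
\]
Undoing the scaling proves \eqref{key}.

\textbf{Step 4: Conclusion in the case (S).} Since $\partial_\mu R_\mu=-R_\mu^2$, Taylor's formula gives, for $\mu_0>1$,
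\begin{equation}\label{tay}
R_1=\sum_{j=0}^{n-1}(\mu_0-1)^jR_{\mu_0}^{j+1}+n\int_1^{\mu_0}(\mu-1)^{n-1}R_\mu^{n+1}\,d\mu.
\end{equation}

First let $y_0=0$. Apply \eqref{tay} to $\mathcal F\tilde F$ and let $\mu_0\to\infty$. The sum tends to zero in $L^2$, because $\|R_\mu\|_{2\to2}\le1/\mu$. Fourier inversion and \eqref{key} with $q=2$ give
\[
\|e^{-t}y\|_\infty\le C\|F\|_*\int_1^\infty\mu^{-3/2}\,d\mu.
\]

Next let $F=0$, and apply \eqref{tay} to $y_0$ with $\mu_0=2K$. By \eqref{key} with $q=\infty$, the integral contributes at most $C\log(2K)\|y_0\|_\infty$. For $\mu=\mu_0$ and any bounded source, Duhamel's formula in \eqref{zmu} and the bound $|\tilde k|\le Ke^{-|t|}$ give
\[
\|u\|_\infty\le2\|y_0\|_\infty+2\mu_0^{-1}\|\tilde F\|_\infty.
\]
By induction, $\mu_0^jR_{\mu_0}^{j+1}y_0$ is the Fourier transform of a function bounded by $2^{j+1}\|y_0\|_\infty$. This proves \eqref{l3}.

\textbf{Step 5: Both conditions.} Only the case $F=0$ remains. Put $g(z)=z+\hat k(z)$. By \eqref{pr}, $\re g(z)\ge\re z$ for $\re z>0$, so the Schwarz--Pick lemma gives $|g'(z)|\le\re g(z)/\re z$. The Laplace transform of $ty(t)$ is $g'(g+A)^{-2}y_0$. By Lemma~\ref{sec}, on the line $\re z=\sigma>0$,
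\[
\|g'(g+A)^{-2}y_0\|_\infty\le C\sigma^{-1}\re(1/g)\,\|y_0\|_\infty.
\]
The function $1/g$ is bounded on $\re z\ge\sigma$. For $X>0$, Poisson's formula gives
\[
\frac X{g(\sigma+X)}=\frac1\pi\int_\R\frac{X^2}{X^2+\xi^2}\re\frac1{g(\sigma+i\xi)}\,d\xi.
\]
Letting $X\to\infty$, we find $\int_\R\re(1/g(\sigma+i\xi))\,d\xi=\pi$. Laplace inversion now yields $t\|y(t)\|_\infty\le C\sigma^{-1}e^{\sigma t}\|y_0\|_\infty$. Taking $\sigma=1/t$ gives $\|y(t)\|_\infty\le C(N,s)\|y_0\|_\infty$.
\end{proof}

\subsection{Sharpness of the logarithm}

\begin{theorem}\label{logl}
Fix one of the conditions \textup{(S)}, \textup{(H)}, and let $f=0$. For every large $K$ there are a kernel satisfying that condition, \textup{(P)} and $0\le\kappa\le K$, and a datum $y_0\in C_c^\infty(\Omega)$ with $\|y_0\|_\infty=1$, such that
\[
\|G(v)(T)\|_\infty\ge c\log K\qquad\text{for every }v\in U.
\]
In the case \textup{(S)}, $y_0$ can be chosen independently of $K$.
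\end{theorem}

We first construct sign-changing kernels for which $J$ echoes of the initial datum, on different scales, meet at one point at time $T$. Then we make the kernels nonnegative. We assume $0\in\Omega$. Constants are independent of $J$.

\begin{lemma}\label{echo}
Fix $T>0$ and one of the conditions \textup{(S)}, \textup{(H)}. For every large integer $J$ there are a kernel $\kappa_0$, smooth in $(t,\tau)$ and satisfying that condition and \textup{(P)}, and a datum $y_0\in C_c^\infty(\Omega)$ with $\|y_0\|_\infty=1$, such that
\begin{equation}\label{X}
|\kappa_0|+|\partial_t\kappa_0|+|\partial_\tau\kappa_0|+\|y_0\|_2+\|Ay_0\|_2\le X:=C^J,
\end{equation}
and the solution $u$ of \eqref{lin} with kernel $\kappa_0$ and $F=0$ satisfies $u(T)\ge cJ$ a.e.\ on $B(0,C^{-J})$. In the case \textup{(S)}, $y_0$ is independent of $J$.
\end{lemma}

\begin{proof}[Proof in the case \textup{(S)}]
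\textbf{Step 1: The kernel.} Let $0\le y_0\le1$ be a cutoff function equal to $1$ near $0$. Choose an even $\varphi\in C_c^\infty(-1,1)$, nonincreasing on $(0,1)$, with $\varphi(0)=1$ and with nonnegative Fourier transform. A normalized convolution square of a symmetric decreasing bump has these properties. For $1\le j\le J$ put
\[
\lambda_j=2^j\lambda_0,\qquad\ell_j=(c_*\lambda_j)^{-1/(2s)},\qquad B_j=B(0,\ell_j),
\]
where $\lambda_0\ge\max\{1,4/T\}$ is so large that $y_0=1$ on $B_1$. Define
\[
\varphi_j(t)=2\varphi(\lambda_jt)+\varphi(\lambda_j(t-T))+\varphi(\lambda_j(t+T)),\qquad k(t,x)=-\eps\sum_{j=1}^J\varphi_j''(t)\chi_{B_j}(x).
\]
The Fourier transform of $-\varphi_j''$ is $\xi^2(2+2\cos T\xi)$ times that of $\varphi(\lambda_j\cdot)$. Hence $\kappa_0=k(t-\tau,x)$ satisfies (P). It also satisfies \eqref{X}.

\textbf{Step 2: Expansion in $\eps$.} Let $\re z=1$ and $R=(z+A)^{-1}$. We have $\varphi_j'(0)=0$, $\|\varphi_j'\|_1\le C$ and $|\varphi_j''(0)|+\|\varphi_j'''\|_1\le C\lambda_j^2$. So the Laplace transform of $\varphi_j''$ is bounded by $C\min\{|z|,\lambda_j^2/|z|\}$. Since $d>1/2$, \eqref{hk} gives
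\begin{equation}\label{half}
\|P_t\chi_{B_j}\|_\infty\le C\min\{1,(\lambda_jt)^{-d}\}\le C(\lambda_jt)^{-1/2}.
\end{equation}
By the identity $R=(I+(|z|-z)R)(|z|+A)^{-1}$ and Lemma~\ref{sec}, the operator $R\chi_{B_j}$ therefore has norm at most $C(\lambda_j|z|)^{-1/2}$ on $L^\infty$. Summing over $j$,
\[
\|R\hat k\|_{\infty\to\infty}\le C\eps\sum_j\min\Big\{\Big(\frac{|z|}{\lambda_j}\Big)^{1/2},\Big(\frac{\lambda_j}{|z|}\Big)^{3/2}\Big\}\le C\eps\min\Big\{1,\Big(\frac{\lambda_J}{|z|}\Big)^{3/2}\Big\}.
\]
For small $\eps$, the Neumann series for $\hat u=(I+R\hat k)^{-1}Ry_0$ gives
\[
\|\hat u-Ry_0+R\hat kRy_0\|_\infty\le C\eps^2|z|^{-1}\min\{1,(\lambda_J/|z|)^3\}.
\]
The integral of the right side over the line is at most $C\eps^2J$. By Laplace inversion, $u(T)=P_Ty_0+\eps\sum_jI_j+O(\eps^2J)$ in $L^\infty$, where
\[
I_j=\int_0^TP_{T-t}\Big(\chi_{B_j}\int_0^t\varphi_j''(t-\tau)P_\tau y_0\,d\tau\Big)dt.
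\]

\textbf{Step 3: The echoes.} As $Ay_0$ is bounded, integration by parts shows that the inner integral equals $\varphi_j'(t)y_0+O(1)$. By \eqref{half},
\[
I_j=\int_0^T\varphi_j'(t)P_{T-t}\chi_{B_j}\,dt+O(\lambda_j^{-1/2}).
\]
Only $[0,1/\lambda_j]$ and $[T-1/\lambda_j,T]$ contribute to this integral. The first interval gives $O(\lambda_j^{-1/2})$, by \eqref{half}. On the second, $\varphi_j'$ is nonnegative with integral $1$, so by \eqref{ball} it gives at least $1/2$ on $B(0,\ell_j/2)$. Hence
\[
u(T)\ge(\eps/2-C\eps^2)J-C\quad\text{on }B(0,\ell_J/2),
\]
and we fix $\eps$ small.
\end{proof}

\begin{proof}[Proof in the case \textup{(H)}]
\textbf{Step 1: The kernel.} Fix a real nonzero $\phi\in C_c^\infty(1,2)$ with $\int\phi=0$, and let $\hat\phi$ be its Laplace transform. Let $0<\delta\le1$, $L\ge\max\{4,8/T\}$ and $\lambda_j=L^j$. Put
\[
b_j(t)=\delta\lambda_j\big[\phi(\lambda_jt)-\phi(\lambda_j(T-t))\big],\qquad\kappa_0(t,\tau)=\sum_{j=1}^Jb_j(t)b_j(\tau).
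\]
This kernel satisfies (P). We have $u(T)=\Phi(A)y_0$, where the entire function $\Phi(\lambda):=Y(T)$ is defined by
\[
Y'=-\lambda Y-\sum_jb_jw_j,\qquad w_j'=b_jY,\qquad Y(0)=1,\quad w_j(0)=0.
\]
Since $b_j(T-t)=-b_j(t)$, the quantity $Y(t)Y(T-t)+\sum_jw_j(t)w_j(T-t)$ has zero derivative. Thus
\begin{equation}\label{rec}
\Phi(\lambda)=Y(T/2)^2+\sum_jw_j(T/2)^2.
\end{equation}

\textbf{Step 2: Expansion in $\delta$.} On $[0,T/2]$, $b_j$ is supported in $[1/\lambda_j,2/\lambda_j]$. These intervals are disjoint and lie in $(0,T/4]$. Let $(\mathsf y(\zeta),\mathsf w(\zeta))$ be the value at $t=2$ of the solution of
\[
Y'=-\zeta Y-\delta\phi w,\qquad w'=\delta\phi Y,\qquad(Y,w)(1)=(1,0).
\]
For $\re\zeta\ge-1$, the energy $|Y|^2+|w|^2$ of this system is bounded on $[1,2]$, and for $\re\zeta\ge0$ it is at most $1$. So $w=O(\delta)$ and $Y=e^{-\zeta(t-1)}+O(\delta^2)$, which gives
\[
\mathsf y-e^{-\zeta}=O(\delta^2),\qquad\mathsf w-\delta e^\zeta\hat\phi(\zeta)=O(\delta^3)\qquad(\re\zeta\ge-1).
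\]
At $\zeta=0$ the system is a rotation through the angle $\delta\int\phi=0$, so both differences vanish. By Schwarz's lemma, the two bounds may be replaced by $O(\delta^2|\zeta|)$ and $O(\delta^3|\zeta|)$.

Return to the full system, with $\re\lambda\ge0$ and $\zeta_j=\lambda/\lambda_j$. The number $Y(1/\lambda_j)$ is the product of the factors $\mathsf y(\zeta_i)$, $i>j$, and of the free decay factors between the intervals. All have modulus at most $1$, and the free factors include $e^{-\zeta_j/2}$. Replacing each $\mathsf y(\zeta_i)$ by $e^{-\zeta_i}$ in turn gives
\[
Y(1/\lambda_j)=e^{-\zeta_j}+O\big(\delta^2|\zeta_j|e^{-\re\zeta_j/2}\big).
\]
Since $w_j(T/2)=\mathsf w(\zeta_j)Y(1/\lambda_j)=O(\delta)$, we obtain
\[
w_j(T/2)^2=\delta^2\hat\phi(\zeta_j)^2+O\big(\delta^4|\zeta_j|e^{-\re\zeta_j/2}\big).
\]
Also $|Y(T/2)|\le e^{-T\re\lambda/4}$. Insert these estimates in \eqref{rec} and use Cauchy's formula on $\gamma$, with \eqref{con}. The result is
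\begin{equation}\label{Phi}
\Big\|\Phi(A)-\delta^2\sum_{j=1}^J\Psi_j\Big\|_{\infty\to\infty}\le C+C\delta^4J,\qquad\Psi_j:=\int\varrho(t)P_{t/\lambda_j}\,dt,
\end{equation}
where $\varrho=\phi*\phi\in C_c^\infty(2,4)$ has integral zero.

\textbf{Step 3: The datum.} The continuous function $\int\varrho(t)p_t\,dt$ has Fourier transform $\hat\phi(|\xi|^{2s})^2\not\equiv0$. So there are $\eta\in C_c^\infty(\R^N\setminus\{0\})$ with $\|\eta\|_\infty=1$ and $c_1,r_0>0$ such that
\[
\Theta:=\int\varrho(t)\,p_t*\eta\,dt\ge2c_1\quad\text{on }B(0,r_0).
\]
For large $L$, the functions $\eta_j(x)=\eta(\lambda_j^{1/(2s)}x)$ have disjoint supports in $\Omega$. Let $y_0=\sum_{j=1}^J\eta_j$.

For $i<j$, \eqref{sm} and $\int\varrho=0$ give $\|\Psi_j\eta_i\|_\infty\le CL^{i-j}$. For $i>j$, \eqref{hk} gives $\|\Psi_j\eta_i\|_\infty\le CL^{d(j-i)}$. Finally, on a fixed ball about $0$, \eqref{hk} and \eqref{sm} give $|p_t*\eta_j-P_t\eta_j|\le1-P_t1\le Ct$. On that ball, therefore,
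\[
\Psi_jy_0(x)=\Theta(\lambda_j^{1/(2s)}x)+O(L^{-1/2}).
\]
Fix $L$ large. Then $\Psi_jy_0\ge c_1$ on $B(0,r_0\lambda_J^{-1/(2s)})$ for all $j\le J$. By \eqref{Phi}, $u(T)\ge(c_1\delta^2-C\delta^4)J-C$ there, and we fix $\delta$ small. The left side of \eqref{X} is at most $CL^{3J}$.
\end{proof}

Adding a large constant $\beta^2$ to the kernel makes it nonnegative, and makes the state oscillate with frequency $\beta$. Modulating $\kappa_0$ at that frequency preserves its effect.

\begin{lemma}\label{mod}
Let $\kappa_0,y_0,u,X$ be given by Lemma~\ref{echo} for the horizon $T/2$. Let $\beta\ge\sqrt X$ with $\beta T\in2\pi\mathbb N$, and put
\[
\kappa(t,\tau,x):=\beta^2+\cos(\beta(t-\tau))\,\kappa_0(t/2,\tau/2,x).
\]
Then $0\le\kappa\le2\beta^2$, and $\kappa$ satisfies \textup{(P)} and the same condition \textup{(S)} or \textup{(H)} as $\kappa_0$. The solution $y$ of \eqref{lin} with $F=0$ satisfies
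\[
\|y(T)-u(T/2)\|_2\le CX^3/\beta.
\]
\end{lemma}

\begin{proof}
Condition (P) follows from $\cos\beta(t-\tau)=\cos\beta t\cos\beta\tau+\sin\beta t\sin\beta\tau$. The other properties of $\kappa$ are immediate.

Put $w(t)=u(t/2)$ and $\kappa_1(t,\tau,x)=\kappa_0(t/2,\tau/2,x)$. Then
\begin{equation}\label{w}
2w_t+Aw+\frac12\int_0^t\kappa_1w\,d\tau=0,
\end{equation}
and $\|w(t)\|_2\le X$ by \eqref{en}. The time derivative of the integral in \eqref{w} has $L^2(\Omega)$ norm at most $CX^2$, and $w_t(0)=-Ay_0/2$. Differentiating \eqref{w} therefore gives $\|w_t\|_{W(0,T;\V)}\le CX^2$.

Define
\[
y^a:=\beta^{-1}\partial_t(w\sin\beta t)=w\cos\beta t+\beta^{-1}w_t\sin\beta t.
\]
Then $y^a(0)=y_0$, $y^a(T)=u(T/2)$ and $\beta^2\int_0^ty^a\,d\tau=\beta w\sin\beta t$. Using \eqref{w} and $2\cos\beta(t-\tau)\cos\beta\tau=\cos\beta t+\cos\beta(t-2\tau)$, we find
\begin{align*}
y^a_t+Ay^a+\cK y^a={}&\frac{\sin\beta t}\beta(w_{tt}+Aw_t)+\frac12\int_0^t\cos(\beta(t-2\tau))\,\kappa_1w\,d\tau\\
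&+\frac1\beta\int_0^t\cos(\beta(t-\tau))\sin(\beta\tau)\,\kappa_1w_\tau\,d\tau.
\end{align*}
After an integration by parts in the middle term, each term on the right has norm at most $CX^3/\beta$ in $L^2(0,T;\V^*)$. Apply \eqref{en} to $y-y^a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{logl}]
Let $\beta$ be the largest element of $(2\pi/T)\mathbb N$ with $2\beta^2\le K$, and let $J=\lfloor c'\log K\rfloor$. Apply Lemma~\ref{echo} with horizon $T/2$, and let $B$ be the ball it provides. Both $X$ and $|B|^{-1}$ grow at most exponentially in $J$. So for a small constant $c'$ and all large $K$, Lemma~\ref{mod} applies and gives $\|y(T)-u(T/2)\|_2\le|B|^{1/2}$. The mean of $y(T)$ over $B$ is then at least $cJ-1$.

For $v\in U$, the difference $G(v)-y$ solves \eqref{lin} with zero initial datum and $F=vG(v)\chi_\omega$. By \eqref{l3} and Lemma~\ref{we}, $\|G(v)-y\|_{L^\infty(Q)}\le C$. Hence $\|G(v)(T)\|_\infty\ge cJ-C$, which proves the theorem.
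\end{proof}

Theorems~\ref{exp}, \ref{pow}, \ref{powl}, \ref{log} and \ref{logl}, with the trivial bound $\cC(K)\ge1$, give every row of the table in the introduction.

\end{document}
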